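# Hard Negative Sampling in Linear Time on Graphs with Small Entropy Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative negative samples must resemble positive ones, but drawing one from the current model normally costs a pass over all $n$ nodes. Yang et al. (KDD 2020) suggested that this cost is avoidable because nearby nodes have similar positive distributions. We prove a precise form of this suggestion. Its parameter is the entropy growth $\kappa=H(Y_2|Y_0)-H(Y_1|Y_0)$ of the random walk on the underlying edge distribution. From $nD$ independent edges, with $\log^5 n\le D\le n$, our method builds in linear time a negative distribution that can be sampled in constant time. Its expected KL divergence from the positive distribution is $O((\kappa+1)\log n/\log D+\log\log n)$. This is minimax optimal when $1\le\kappa\le\log D$ and $D\le n^{1/\log\log n}$. Consequently, if $\kappa=o(\log n)$, a softmax embedding model with norms $n^{o(1)}$ can be learned, improperly and to vanishing Hellinger error, in time $n^{1+o(1)}$. Degree-based samplers can need polynomially many negatives per positive to cover such graphs.

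## 1 Introduction

Most graph embeddings are trained to distinguish observed edges from sampled negative pairs. The usual negative distribution is a power of the degree [2]. It is cheap to sample, but on a large graph it mostly produces pairs that are trivial to reject.

Yang et al. [1] explained this failure through the variance of the learned scores, and argued that the negative distribution should follow the positive one. Their method, MCNS, targets the current model with a Metropolis–Hastings chain. To avoid burn-in, it passes the chain from each node to a neighbor, on the premise that neighbors have similar positive distributions. This step has no guarantee. A later analysis of MCMC negative sampling gives bounds that are exponential in the range of the logits [4]. For arbitrary vectors with logits of order $\log n$, accurate softmax attention has no truly subquadratic algorithm under the Strong Exponential Time Hypothesis [5].

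This leaves open the question behind MCNS: **does locality make good negatives cheap?**

We answer it for edges drawn independently from an unknown distribution. We measure locality by the entropy $\kappa$ that the second step of a random walk adds to the first (§2). Suppose that there are $D$ observed edges per node, with $\log^5n\le D\le n^{1/4}$. Then $n^{o(1)}$ negatives per positive can cover almost all of the positive distribution, on every graph with $\kappa\le\bar\kappa$, **if and only if $\bar\kappa=o(\log D)$** (§3). Here $\bar\kappa\ge1$, and no embedding model is assumed.

The sampler that achieves this is **C**oalescing **L**abel **N**egative **S**ampling (CLNS, §4). Nodes repeatedly inherit labels from sampled neighbors, using shared randomness. A negative for $v$ is a random node carrying the label of one of $v$'s neighbors. The construction takes linear time and never evaluates the encoder.

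We then give a complete training algorithm (§5). If $\kappa=o(\log n)$, it runs in time $n^{1+o(1)}$. Its expected squared Hellinger error is at most a constant times the KL error of the best full-softmax embedding of norm $n^{o(1)}$, plus $o(1)$. The output predictor combines embeddings with the sampler. All results are asymptotic, and we report no experiments.

## 2 Framework

### 2.1 Positive and Negative Distributions

Let $V$ have $n$ nodes. The positive distribution $p(u,v)$ is a symmetric distribution on $V^2$, with marginal $\pi$ and kernel $P(u|v)=p(u,v)/\pi(v)$. The kernel is arbitrary where $\pi(v)=0$. We call $v$ the central node and $u$ the context. Directed graphs are first made bipartite as in [1, §2.1], and then symmetrized. We observe $m=nD$ independent draws from $p$.

Logarithms are natural, $n$ is sufficiently large, and $C$ denotes an absolute constant that may change between lines. Running times count arithmetic operations. We write
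$$\mathrm{Hel}^2(p,g)=\|\sqrt p-\sqrt g\|_2^2,\qquad \mathrm{KL}(p\|g)=\sum\big(p\log(p/g)-p+g\big),$$
where $g$ need not be normalized.

Let $q>0$ be a negative distribution on $V^2$, and let the integer $k\ge2$ be the negative ratio. A score $f:V^2\to\mathbb R$, such as an inner product of embeddings, has noise-contrastive loss [3]
$$J(f)=-\mathbb E_p\log\sigma_f-k\,\mathbb E_q\log(1-\sigma_f),\qquad \sigma_f=\frac{e^f}{e^f+kq}.$$
Unlike [1], we keep the correction by $kq$. The edge distribution predicted by $f$ is $p_f\propto q\,\sigma_f$.

### 2.2 Entropy Growth

Let $Y_0,Y_1,\dots$ be the stationary walk with kernel $P$. Define
$$\kappa_t=H(Y_t|Y_0)-H(Y_1|Y_0)=I(Y_0;Y_1)-I(Y_0;Y_t),\qquad \kappa=\kappa_2 .$$
The first part of the next lemma is the classical concavity of walk entropy [6].

**Lemma 1.** *For $t\ge1$ we have $0\le\kappa_{t+1}-\kappa_t\le\kappa$. Moreover, $\kappa$ is at most each of*
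$$\mathbb E\,\mathrm{KL}\big(P(\cdot|Y_1)\,\|\,P(\cdot|Y_0)\big)\quad\text{and}\quad \mathbb E\,\mathrm{KL}\big(P(\cdot|Y_2)\,\|\,P(\cdot|Y_0)\big).$$

**Proof.** By stationarity and the Markov property, $\kappa_{t+1}-\kappa_t=I(Y_1;Y_{t+1}|Y_0)$. By data processing this is at most
$$I(Y_1;Y_2|Y_0)=\kappa=\mathbb E\,\mathrm{KL}\big(P(\cdot|Y_1)\,\|\,P^2(\cdot|Y_0)\big).$$
The mixture $P^2(\cdot|Y_0)$ minimizes the last expression among distributions depending on $Y_0$, which gives the first bound. Convexity of KL in its second argument gives the second. ∎

Thus $\kappa$ is small if adjacent nodes have similar positive distributions, or if users who share an item do. It is also small under slow volume growth. If $p$ is uniform on the edges of a graph, and at most $b\cdot\deg(v)$ nodes lie within distance $t$ of each $v$, then $\kappa_t\le\log b$.

Our running example is the *block graph*. Take any $\Delta$-regular graph on $L$ vertices. Replace each vertex by $n/L$ nodes and each edge by a complete bipartite graph. The uniform distribution on the resulting edges has $\kappa\le\log\Delta$, whatever $L$ is.

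## 3 Understanding the Cost of Negative Sampling

### 3.1 What does learning require of the negative distribution?

The Hessian in Theorem 2 of [1] has diagonal entries $kpq/(p+kq)$, which sum to one when negatives are unlimited. We call the missing part the *deficit*:
$$\mathrm{Def}_k(q)=1-\sum\frac{kpq}{p+kq}=\mathbb E_p\,\frac{r}{r+k},\qquad r=\frac pq .$$
It is a smoothed count of the positive mass on which $kq$ falls below $p$. We have
$$\frac r{r+k}\le\frac{\log(1+r)}{\log(1+k)},\qquad\text{and hence}\qquad \mathrm{Def}_k(q)\le\frac{\mathrm{KL}(p\|q)+\log2}{\log k}.\tag{1}$$
The first inequality is trivial for $r\ge k$ and follows from concavity for $r\le k$. The second uses $\mathbb E_p\log(1+1/r)\le\log2$.

A small deficit is enough for learning with any encoder. The proof is a standard likelihood argument, as in [7].

**Theorem 1 (Risk).** *Let $\mathcal F$ be a finite class of scores. Let $\hat f\in\mathcal F$ minimize the empirical loss on $m$ positives and $km$ independent negatives from $q$. Then*
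$$\mathbb E\,\mathrm{Hel}^2(p,p_{\hat f})\le 8\min_{f\in\mathcal F}\mathrm{KL}(p\|e^f)+\frac{16\log|\mathcal F|}m+8\,\mathrm{Def}_k(q).$$

**Proof.** Let $\sigma_*=p/(p+kq)$, and let $\mathcal E(f)$ be $J(f)$ minus the loss of $\sigma_*$. Put
$$\rho(f)=\sum(p+kq)\Big[(\sqrt{\sigma_*}-\sqrt{\sigma_f})^2+(\sqrt{1-\sigma_*}-\sqrt{1-\sigma_f})^2\Big].$$

**Lemma 2.** *For every $f$, we have $\rho(f)\le\mathcal E(f)\le\mathrm{KL}(p\|e^f)$ and $\mathrm{Hel}^2(p,p_f)\le8\rho(f)+8\,\mathrm{Def}_k(q)$.*

**Proof.** The first inequality is $\mathrm{Hel}^2\le\mathrm{KL}$ for Bernoulli laws. The second follows by applying $\log x\le x-1$ to the last term of
$$\mathcal E(f)=\sum p\log\frac p{e^f}+\sum(p+kq)\log\frac{e^f+kq}{p+kq}.$$
Since $kq\sigma_*=p(1-\sigma_*)$, we have $\mathrm{Hel}^2(p,kq\sigma_*)\le\mathbb E_p\sigma_*=\mathrm{Def}_k(q)$. Also $\mathrm{Hel}^2(kq\sigma_*,kq\sigma_f)\le\rho(f)$. So $\mathrm{Hel}^2(p,kq\sigma_f)\le2\rho(f)+2\,\mathrm{Def}_k(q)$. Normalizing a vector at most doubles its distance from a given unit vector. ∎

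Let $\hat{\mathcal E}$ be the empirical version of $\mathcal E$. By independence and $x\le e^{x-1}$,
$$\mathbb E\,e^{-m\hat{\mathcal E}(f)/2}=\Big(\mathbb E_p\sqrt{\tfrac{\sigma_f}{\sigma_*}}\Big)^m\Big(\mathbb E_q\sqrt{\tfrac{1-\sigma_f}{1-\sigma_*}}\Big)^{km}\le e^{-m\rho(f)/2}.$$
Summing over $\mathcal F$ and applying Jensen's inequality gives $\mathbb E[\rho(\hat f)-\hat{\mathcal E}(\hat f)]\le2\log|\mathcal F|/m$. Since $\mathbb E\hat{\mathcal E}(\hat f)\le\min_f\mathcal E(f)$, Lemma 2 finishes the proof. ∎

### 3.2 How well can a sampler do?

**Theorem 2 (Lower Bounds).**

*(a) On a block graph, every product distribution $q(u,v)=q_1(u)q_2(v)$ has $\mathrm{Def}_k(q)\ge1-\sqrt{k\Delta/L}$. This includes all degree-based samplers.*

*(b) Let $\bar\kappa\ge1$, $\log^5n\le D\le n^{1/4}$ and $x=\min(1,\bar\kappa/\log D)$. For every algorithm that computes $q$ from $nD$ edges, there is a $p$ with $\kappa\le\bar\kappa$ such that*
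$$\mathbb E\,\mathrm{Def}_k(q)\ge\frac x4\ \text{ for all }k\le\sqrt n,\qquad \mathbb E\,\mathrm{KL}(p\|q)\ge\frac x8\log n .$$

**Proof.** (a) Sum over ordered pairs of adjacent blocks, and bound each minimum by a geometric mean:
$$1-\mathrm{Def}_k(q)\le\sum_{c\sim c'}\min\Big(\frac1{L\Delta},\,kq_1(c)q_2(c')\Big)\le\sqrt{\frac k{L\Delta}}\sum_{c\sim c'}\frac{q_1(c)+q_2(c')}2=\sqrt{\frac{k\Delta}L}.$$

(b) Let $N=\lfloor n/3\rfloor$, $K=\lceil D\log n\rceil$ and $\epsilon=\min(1,\bar\kappa/\log K)$. Then $\epsilon\ge x/2$ and $\epsilon\log n\ge4-o(1)$.

Choose $K$ independent uniform bijections $\tau_j$ between two disjoint sets of $N$ nodes. With probability $\epsilon$, an edge is drawn by choosing a uniform slot $(v,j)$ and returning $v,\tau_j(v)$ in random order. Otherwise it is a uniform pair of the remaining nodes. This gives $\kappa\le\epsilon\log K\le\bar\kappa$.

Reveal the slots of the training edges to the algorithm. Draw a test edge $e$ from a uniform slot $(v,j)$. Call it fresh if this slot was not sampled and $\tau_j$ was sampled at most $N/2$ times. It fails to be fresh with probability at most $3m/(NK)=o(1)$.

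Given the data and a fresh slot, $\tau_j(v)$ is uniform on at least $N/2$ nodes. So each ordered pair occurs as a fresh test edge with conditional probability at most $N^{-2}$. Hence $\mathbb E[q(e)\mathbf 1_{\rm fresh}]\le N^{-2}$. As $p(e)\ge\epsilon/(2NK)$, for $k=\lfloor\sqrt n\rfloor$ we get
$$\mathbb E\,\mathrm{Def}_k(q)\ge\epsilon\,\mathbb E\Big[\mathbf 1_{\rm fresh}\Big(1-\frac{kq(e)}{p(e)}\Big)\Big]\ge(1-o(1))\epsilon-\frac{2kK}N=(1-o(1))\epsilon .$$
Fix bijections for which this holds. The deficit decreases in $k$, which proves the first claim. By (1), $\mathbb E\,\mathrm{KL}(p\|q)\ge(\frac12-o(1))\epsilon\log n-\log2\ge\frac\epsilon4\log n$. ∎

### 3.3 The Principle of Locality

Consider all graphs with $\kappa\le\bar\kappa$, with $\bar\kappa$, $D$ and $x$ as in Theorem 2(b). A worst-case expected deficit of $o(1)$ is attainable with $k=n^{o(1)}$ exactly when $\bar\kappa=o(\log D)$.

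**(Necessity)** If $x\not\to0$, Theorem 2(b) shows that even $\sqrt n$ negatives per positive are too few, regardless of running time.

**(Sufficiency)** If $x\to0$, Theorem 3 below with $k=\lceil n^{\sqrt x}\rceil$ gives expected deficit $o(1)$.

## 4 Method

### 4.1 The Exponential Race

Let $\phi$ be a distribution on labels, and let the $\xi_a$ be independent $\mathrm{Exp}(1)$ variables. The label minimizing $\xi_a/\phi(a)$ has law $\phi$, and the minimum has law $\mathrm{Exp}(1)$. If many nodes use the same $\xi$, each still makes an unbiased choice, but their choices concentrate on the labels with small $\xi_a$. NodeSketch [8] and COLOGNE [9] use such coordinated sampling to build discrete embeddings. We use it to partition the nodes.

### 4.2 Coalescing Label Negative Sampling

> **Algorithm 1 (CLNS).** The input is $m=nD$ edges. Set $\delta=\log^{-2}n$, $s=\lfloor D^{1/5}\rfloor$, $R=\lceil6\log n/\log s\rceil$ and $T=2R$.
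>
> 1. Replace each edge by a uniform pair, independently with probability $\delta$. Let $\hat\pi(v)$ be the fraction of pairs with central node $v$. Split the contexts of the first $sT$ such pairs into $T$ batches of size $s$. If some node has too few pairs, return the uniform distribution.
> 2. Set $h_0(v)=v$. For $t=1,\dots,T$:
>    - Draw $\xi_{t,a}\sim\mathrm{Exp}(1)$ independently for every $a\in V$.
>    - Let $\phi_{t,v}(a)$ be the fraction of $v$'s $t$-th batch that has label $a$ under $h_{t-1}$.
>    - Set $h_t(v)=\arg\min_a\xi_{t,a}/\phi_{t,v}(a)$ for every $v$.
> 3. To draw a negative, return a uniform pair with probability $1/2$. Otherwise draw $v\sim\hat\pi$, a uniform $t\in\{R+1,\dots,T\}$, and a uniform member $u_0$ of $v$'s $t$-th batch. Draw $u$ from $\hat\pi$ conditioned on $h_{t-1}(u)=h_{t-1}(u_0)$, and return $(u,v)$.

The negative distribution is $q=\frac1R\sum_{t>R}Q_t$, where
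$$Q_t(u,v)=\frac1{2n^2}+\frac12\,\hat\pi(v)\,\phi_{t,v}(a)\,\frac{\hat\pi(u)}{\hat\pi(h_{t-1}^{-1}(a))},\qquad a=h_{t-1}(u).\tag{2}$$
Each round takes time $O(ns\log s)$, including sorting the labels in each batch, so the construction takes time $O(m)$. Alias tables give a sample in time $O(1)$. Binary search evaluates $q(u,v)$ in time $O(\log n)$. The algorithm does not need to know $\kappa$.

**Theorem 3 (Main Theorem).** *Let $p$ be any symmetric distribution, and let $\log^5n\le D\le n$. For every $k\ge2$, CLNS satisfies*
$$\mathbb E\,\mathrm{KL}(p\|q)\le C\Big((\kappa+1)\frac{\log n}{\log D}+\log\log n\Big),\tag{3}$$
$$\mathbb E\,\mathrm{Def}_k(q)\le C\Big(\frac{\kappa+1}{\log D}+\frac{\kappa_T+\log\log n}{\log k}\Big).\tag{4}$$
*Here $\kappa_T\le T\kappa\le C\kappa\log n/\log D$.*

By Theorem 2(b), the bound (3) is minimax optimal over $\{\kappa\le\bar\kappa\}$, up to a constant factor, when $1\le\bar\kappa\le\log D$ and $D\le n^{1/\log\log n}$.

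**Proof.** We trace one label back to its origin, and its path turns out to be an exact random walk. Whenever the label wins while being rare in a batch, its class tends to grow. The entropy of the walk limits the total growth. So in late rounds the label of a new neighbor is usually already common in the batch.

*Reduction.* Write $\Lambda=\log n/\log s$, so that $6\Lambda\le R$ and $T\le14\Lambda\le14\log n$. After step 1, the pairs are independent draws from $p'=(1-\delta)p+\delta/n^2$. Let $\pi'$ and $P'$ be its marginal and kernel.

We have $\mathrm{TV}(p,p')\le\delta$ and $\mathbb E_{v\sim\pi'}\mathrm{TV}(P(\cdot|v),P'(\cdot|v))\le2\delta$. So the two $t$-step walks are within total variation $2t\delta$. By Fano's inequality under an optimal coupling, their values of $H(Y_0,Y_t)$ differ by at most $4t\delta\log n+\log2$. Hence $\kappa_t(p')\le\kappa_t(p)+C$ for $t\le T$.

Since $p\le2p'$, the deficit for $p$ is at most four times that for $p'$, and
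$$\mathrm{KL}(p\|q)\le\log2+2\,\mathbb E_{p'}\log^+(p'/q).$$

Each node is central in at least $\delta D\ge s\log^2n$ pairs in expectation. By Chernoff's bound, with probability at least $1-1/n$, all counts are within a factor two of their means. In particular they are at least $sT$. Because $q\ge1/(2n^2)$ always, the opposite event contributes $O(\log n/n)$ to either bound.

Condition on a sequence of central nodes with such counts, and rename $p'$ as $p$. We may now assume that
$$P\ge n^{-3},\qquad \pi/2\le\hat\pi\le2\pi,$$
and that all batch members are independent, with law $P(\cdot|v)$ at node $v$. It remains to bound $\mathbb E_p\log^+(p/q)$ and the deficit.

*The path of a label.* Let $\omega_t$ consist of the batches and exponentials of round $t$. Draw $Y_T\sim\pi$ independently of the algorithm. For $t=T,\dots,1$, select a uniform position in the $t$-th batch of $Y_t$ among those carrying the winning label. Let $Y_{t-1}$ be the node in that position. Thus $h_t(Y_t)=Y_0$ for all $t$.

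Let $c_t$ count the other $s-1$ positions in this batch that have label $Y_0$. Call round $t$ a *hit* if $c_t\ge1$. Define
$$d_t=\log\frac s{c_t+1}\in[0,\log s],\qquad z_t=\xi_{t,Y_0}\,e^{d_t}.$$

**Lemma 3.** *The sequence $(Y_t,\dots,Y_T)$ is a stationary walk independent of $\omega_1,\dots,\omega_t$. Given this sequence and $\omega_1,\dots,\omega_{t-1}$, the node $Y_{t-1}$ and the other $s-1$ batch members are independent with law $P(\cdot|Y_t)$. Also $z_t\sim\mathrm{Exp}(1)$.*

**Proof.** We use downward induction. The first claim is clear for $t=T$. If it holds for $t$, the stated conditioning leaves the law of $\omega_t$ unchanged. Given the batch as well, label $a$ wins with probability $\phi_{t,Y_t}(a)$, and the minimum $z_t$ of the race is exponential.

Each position is therefore selected with probability $1/s$, whatever the batch contains. This proves the second claim. In particular, the conditional law of $Y_{t-1}$ does not depend on earlier rounds. With reversibility, this gives the first claim for $t-1$. ∎

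Let $\mu_t(a)=\pi(h_t^{-1}(a))$ be the mass of a class, and put
$$\ell_t=\log\frac1{\mu_t(Y_0)},\qquad i_t=\log\frac{p(Y_{t-1},Y_t)}{\pi(Y_{t-1})\pi(Y_t)},\qquad g_t=\log\frac{P^t(Y_t|Y_0)}{\pi(Y_t)}.$$
Then $\mathbb E(i_t-g_t)=\kappa_t$.

Call a random variable $A$ *tame* if $\mathbb Ee^A\le1$. A tame variable has $\mathbb EA\le0$, and $\mathbb EA^+\le1/2$ because $x^+\le e^{x-1}$. We use one source of tame variables repeatedly. If $X$ has conditional law $\alpha$, and $\beta$ is a sub-probability vector determined by the conditioning, then $\log(\beta(X)/\alpha(X))$ is tame.

**Lemma 4.** *We have*

*(a) $\mathbb E\ell_T\ge\mathbb Ei_1-\kappa_T$;*

*(b) $\mathbb E\max_{t\le T}i_t\le\mathbb Ei_1+(T-1)(\kappa+1)$;*

*(c) $\mathbb E(i_t-\ell_{t-1})^+\le\kappa_t+3/2$ for $2\le t\le T$.*

**Proof.** The following variables are tame:
$$g_t-i_t=\log\frac{P^t(Y_t|Y_0)}{P(Y_t|Y_{t-1})},\qquad g_t-g_{t-1}=\log\frac{P^t(Y_0|Y_t)}{P^{t-1}(Y_0|Y_{t-1})},\qquad g_t-\ell_t=\log\frac{P^t(Y_t|Y_0)}{\pi(Y_t)/\mu_t(Y_0)}.$$
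For the first, condition on $Y_0,\dots,Y_{t-1}$. For the second, with $t\ge2$, condition on $Y_{t-1},Y_t$. For the third, condition on $h_t$ and $Y_0=h_t(Y_t)$, and recall that $Y_t\sim\pi$ is independent of $h_t$.

The third gives $\mathbb E\ell_T\ge\mathbb Eg_T$, which is (a). The first gives $\mathbb E(i_t-g_t)^+\le\kappa_t+1/2$. With the second, this yields
$$\mathbb E(i_t-g_{t-1})^+\le\kappa_t+1 .$$
Adding $\mathbb E(g_{t-1}-\ell_{t-1})^+\le1/2$ proves (c). Since $g_1=i_1$, the case $t=2$ reads $\mathbb E(i_2-i_1)^+\le\kappa+1$. By stationarity this holds for every increment of $i_t$, which proves (b). ∎

The next lemma is the main step.

**Lemma 5.** *The average $\bar d=\frac1R\sum_{t>R}\mathbb Ed_t$ satisfies $\bar d\le8\kappa+16+2(\log\log s)/R$.*

**Proof.** Let $\psi_\lambda(x)=(1-\lambda)x^{-\lambda}$. For $0<\lambda<1$ and $\xi\sim\mathrm{Exp}(1)$, we have $\mathbb E\psi_\lambda(\xi)=\Gamma(2-\lambda)\le1$. Take $\lambda=1-1/\log s$ and define
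$$\Psi_t(a)=\mu_{t-1}(a)\,\psi_\lambda(\xi_{t,a})\prod_{j=t+1}^T\psi_{1/2}(\xi_{j,a}).$$
The factors are independent, so $\mathbb E\sum_a\Psi_t(a)\le1$. Given all rounds, $Y_0$ has law $\mu_T$. Therefore $A_t=\log(\Psi_t(Y_0)/\mu_T(Y_0))$ is tame.

Substituting $\xi_{j,Y_0}=z_je^{-d_j}$ and using $d_j\le\log s$ gives
$$\log\psi_{1/2}(\xi_{j,Y_0})\ge\tfrac12d_j-1-z_j,\qquad \log\psi_\lambda(\xi_{t,Y_0})\ge d_t-1-z_t-\log\log s .$$
With $S=\log\log s+\sum_{j\le T}(1+z_j)$, we obtain the growth inequality
$$d_t+\frac12\sum_{j>t}d_j\le\ell_{t-1}-\ell_T+A_t+S.\tag{5}$$

Next define
$$A_t'=\log\frac{c_t}s+\ell_{t-1}-i_t=\log\frac{(c_t/s)\,\pi(Y_{t-1})/\mu_{t-1}(Y_0)}{P(Y_{t-1}|Y_t)}.$$
Condition on $h_{t-1}$, $Y_t$ and the other $s-1$ batch members. As a function of $Y_{t-1}$, the numerator sums to $(s-1)/s$. So $A_t'$ is tame by Lemma 3. At a hit we have $c_t/s\ge e^{-d_t}/2$, and hence
$$\ell_{t-1}\le i_t+d_t+A_t'+\log2.\tag{6}$$

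We claim that, on every outcome,
$$\frac12\sum_{j>R}d_j\le\max_ti_t-\ell_T+\sum_{t\le T}\big(A_t^++(A_t')^+\big)+S+\log2.\tag{7}$$
If some round $t\le R$ is a hit, substitute (6) into (5). Otherwise $d_j=\log s$ for every $j\le R$, so $\frac12\sum_{j\le R}d_j\ge3\log n$. Also $\ell_0=i_1-\log P(Y_0|Y_1)\le i_1+3\log n$. Then (5) with $t=1$ gives (7).

By Lemmas 1 and 4, the right side of (7) has expectation at most
$$(T-1)(\kappa+1)+T\kappa+T+2T+\log\log s+\log2\le T(2\kappa+4)+\log\log s .$$
Multiplying by $2/R$ proves the lemma. ∎

We now finish the proof of Theorem 3. Fix $t>R$, and draw a test pair $(u,v)\sim p$ independently of the algorithm. Let $c$ count the occurrences of the label $h_{t-1}(u)$ among the first $s-1$ members of $v$'s $t$-th batch. By Lemma 3, $(h_{t-1},u,v,c)$ has the law of $(h_{t-1},Y_{t-1},Y_t,c_t)$. In particular,
$$\Pr[c=0]\le\mathbb Ed_t/\log s .$$
If $c\ge1$, then (2) gives
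$$Q_t(u,v)\ge\frac1{32}\cdot\frac{c+1}s\cdot\frac{\pi(u)\pi(v)}{\mu_{t-1}(h_{t-1}(u))}.$$
Therefore, by Lemma 4(c),
$$\mathbb E\big[\mathbf 1_{c\ge1}\log^+(p/Q_t)\big]\le\mathbb E(i_t-\ell_{t-1})^++\mathbb Ed_t+\log32\le\kappa_T+\mathbb Ed_t+5 .$$
If $c=0$, we still have $p/Q_t\le2n^2$.

Both $\log^+(p/q)$ and $p/(p+kq)$ are convex in $q$. Averaging over $t$, and using the first inequality in (1) when $c\ge1$, we get
$$\mathbb E\log^+\frac pq\le\kappa_T+\bar d+5+3\Lambda\bar d,\qquad \mathbb E\,\mathrm{Def}_k(q)\le\frac{\bar d}{\log s}+\frac{\kappa_T+\bar d+6}{\log k}.$$
Now insert Lemma 5, and use $\kappa\le\kappa_T\le14\Lambda\kappa$, $R\ge6\Lambda$ and $\log s\ge\frac1{10}\log D$. This proves (3). It also proves (4) for $k\le n^3$, because then $R\log s\ge2\log k$. For $k>n^3$, the deficit is at most $2n^2/k\le C/\log k$. ∎

## 5 Training Embeddings

Theorems 1 and 3 bound the number of training pairs for any finite encoder class. For embedding tables, we can also bound the optimization time. The benchmark is the best full-softmax model with bounded norms, in any dimension:
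$$\mathrm{opt}_B=\min_{\|x_u\|^2,\|y_v\|^2\le B}\ \mathbb E_{v\sim\pi}\,\mathrm{KL}\big(P(\cdot|v)\,\big\|\,e^{\langle x_\cdot,y_v\rangle}/Z_v\big),\qquad Z_v=\sum_ue^{\langle x_u,y_v\rangle}.$$
For unit vectors, $B$ plays the role of the inverse temperature.

**Theorem 4 (Training Time).** *Let $B\ge\log n$, $k\ge2$ and $\log^5n\le D\le n$ be given. From $2nD$ independent edges, in time $n(kD)^{O(1)}$, one can compute the CLNS distribution $q$ and embeddings of dimension $(kD)^{O(1)}$ whose inner-product score $f$ satisfies*
$$\mathbb E\,\mathrm{Hel}^2(p,p_f)\le C\Big(\mathrm{opt}_B+B\sqrt{\frac{\log n}D}+\frac{\kappa+1}{\log D}+\frac{\kappa_T+\log\log n}{\log k}\Big).$$

**Proof.** Run CLNS on the first $m=nD$ edges. We may discard events of probability $O(1/n)$, since $\mathrm{Hel}^2\le2$. Let $w$ be the average of the two marginals of $q$, which (2) yields in time $O(m)$. Then $w\ge1/(2n)$. On the event for the counts in the proof of Theorem 3, also $w\ge\pi/16$, where $\pi$ is the original marginal.

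Following [13], put $W=\mathrm{diag}(w)$ and consider the weighted nuclear-norm ball
$$\mathcal K=\{f:\|W^{1/2}fW^{1/2}\|_*\le5B\}.$$
For optimal embeddings, let
$$f^\circ(u,v)=\langle x_u,y_v\rangle-\log Z_v+\log\max(\pi(v),n^{-2}).$$
The inner product has weighted nuclear norm at most $B$. The remainder depends only on $v$ and is at most $B+3\log n$ in absolute value. Hence $f^\circ\in\mathcal K$. By Lemma 2, $\mathcal E(f^\circ)\le\mathrm{KL}(p\|e^{f^\circ})\le\mathrm{opt}_B+1/n$.

Define $\hat J$ by replacing $\mathbb E_p$ in $J$ with the average over the other $m$ edges, and $\mathbb E_q$ with the average over $k^2m$ negatives. Each logistic term is $1$-Lipschitz in one entry of $f$. By symmetrization, contraction and norm duality, the positive part of $\hat J(f)-\hat J(0)$ has expected uniform deviation over $\mathcal K$ at most
$$\frac{CB}m\,\mathbb E\Big\|\sum_{j\le m}\frac{\varepsilon_j\,e_{u_j}e_{v_j}^\top}{\sqrt{w(u_j)w(v_j)}}\Big\|,$$
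where the $\varepsilon_j$ are independent signs.

Each summand has norm at most $2n$, and both its second-moment matrices have norm at most $32n$. The matrix Bernstein inequality [14, Theorem 6.1.1] bounds the expected norm of the sum by $\sqrt{64nm\log(2n)}+\frac23n\log(2n)$. So the deviation is $O(B\sqrt{\log n/D})$. The negative part obeys the same bound, because its weight $k$ is offset by having $k^2$ times as many samples.

Appendix A finds, in the stated time and dimension, an $f\in\mathcal K$ with $\hat J(f)\le\hat J(f^\circ)+CB\sqrt{\log n/D}$. Its expected excess loss is therefore at most $\mathrm{opt}_B+CB\sqrt{\log n/D}$. Lemma 2 and (4) complete the proof. ∎

**Corollary 1.** *Let $B\ge\log n$.*

*(a) Suppose $\kappa\le\bar\kappa$, where $1\le\bar\kappa=o(\log n)$, and $B=n^{o(1)}$. Then expected squared Hellinger error $C\,\mathrm{opt}_B+o(1)$ is attainable with $n^{1+o(1)}$ edges and time.*

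*(b) Suppose $\kappa_t=O(\log t)$ and $B=\mathrm{polylog}\,n$. For every fixed $\epsilon>0$, error $C\,\mathrm{opt}_B+\epsilon$ is attainable with $n\,\mathrm{polylog}\,n$ edges and time.*

**Proof.** For (a), take $\log D=\sqrt{\bar\kappa\log n}+5\log B$ and $\log k=\bar\kappa^{1/4}\log^{3/4}n$, rounding up. For (b), take $D=\lceil B^5\rceil$. Then $\kappa_T=O(\log\log n)$, so $k=(\log n)^{O(1/\epsilon)}$ suffices. ∎

**Link Prediction.** Ranking the contexts of each node by $p_f$ instead of $p$ lowers the hit rate, at any cutoff, by at most $\|p-p_f\|_1\le2\,\mathrm{Hel}(p,p_f)$.

**Comparison with Degree-based Sampling.** On a block graph, let $x_u$ indicate the block of $u$, and let $y_v$ indicate the blocks adjacent to that of $v$. Rescale them so that edges have score $2\log n$. This gives $\mathrm{opt}_B\le1/n$ for $B=2\sqrt\Delta\log n$. So every block graph with $\Delta=n^{o(1)}$ is learned in time $n^{1+o(1)}$. With $L=n^{0.9}$ blocks, Theorem 2(a) shows that a degree-based sampler needs $n^{0.9-o(1)}$ negatives per positive to reach deficit $1/2$.

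## 6 Related Work

**Negative Sampling.** The locality premise, and the idea of passing sampler state between neighbors, come from MCNS [1]. Chehab et al. [16] study which noise distribution minimizes asymptotic variance, rather than the cost of obtaining it. EMC² [4] proves that MCMC negative sampling reaches stationary points for general smooth encoders, with constants exponential in the logit range. Other samplers approximate the model with random features [17], hashing [18] or trees [19].

The closest practical method is that of Lakshman et al. [10], who partition the interaction graph and draw negatives from nearby clusters. Their evidence is experimental. We know of no earlier linear-time sampler with a minimax guarantee that assumes only locality.

**Graph Sketching and Estimation.** The update in CLNS is close to the recursive weighted sampling of NodeSketch [8]. COLOGNE [9] analyzes the probability that two nodes receive the same sample on a given graph. Our question is instead how well the label classes predict unseen edges. Multi-hop neighborhoods also underlie sparse collaborative filtering [20], where the guarantees assume a latent-variable model.

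Structure theorems are known for triangle-dense graphs [21], and for walks with small entropy doubling on groups and transitive graphs [22]. Our proof borrows the spine viewpoint from branching processes [11], and the link between exponential races and entropy from the strong functional representation lemma [12]. Section 5 uses standard tools [13–15]. The new ingredient is Theorem 3, and in particular Lemma 5.

## 7 Conclusion

For independently sampled edges, small entropy growth makes hard negatives cheap. CLNS builds them in linear time, attains the minimax KL rate in the stated range, and yields almost-linear-time training when $\kappa=o(\log n)$ and the norms are $n^{o(1)}$.

Two questions remain. The lower bound uses a graph with one difficult component, and it does not exclude constant $k$ at a fixed accuracy when $\kappa$ is bounded. It also concerns samplers built without a model, so it gives no running-time lower bound for embeddings when $\kappa$ is of order $\log n$.

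## A Appendix: Implementation Notes

We minimize $\hat J$ over $\mathcal K$ by matrix multiplicative weights, with the sketching of [15].

**Gradients.** Let $\nu$ be the empirical distribution of the positives plus $k$ times that of the negatives. Then $|\nabla\hat J|\le\nu$ entrywise. Since $mw\ge D/2$, Chernoff's bound shows that, with probability $1-O(1/n)$, both marginals of $\nu$ are at most $32w+4kw\le20kw$. For all vectors $a,b$, the AM–GM inequality then gives
$$\sum_{u,v}\nu(u,v)\frac{|a_u|\,|b_v|}{\sqrt{w(u)w(v)}}\le10k\big(\|a\|^2+\|b\|^2\big).\tag{8}$$

**Parametrization.** Let $X$ range over positive semidefinite matrices of trace one, indexed by $V$ and a copy $V'$. Their off-diagonal blocks are exactly the matrices of nuclear norm at most $1/2$. So $\mathcal K$ consists of the scores
$$f_X(u,v)=10B\,X_{uv'}/\sqrt{w(u)w(v)}.$$
For a gradient $G$, write $\langle G,f_X\rangle=\langle M,X\rangle$ with $M$ symmetric. This matrix has $O(k^2m)$ nonzero entries, and (8) gives $\|M\|\le\theta:=100Bk$.

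**Iteration.** Let $N=\lceil k^2D\rceil$ and $\eta=\sqrt{\log(2n)/N}\le1$. Set $X_j\propto e^{U_j}$, where $U_j=-\frac\eta\theta\sum_{i<j}M_i$. For any symmetric matrices with $\|M_j\|\le\theta$, and every $X$ as above, the regret bound of [15] states that
$$\frac1N\sum_{j\le N}\langle M_j,X_j-X\rangle\le2\theta\eta=O\big(B\sqrt{\log n/D}\big).\tag{9}$$

We never form $X_j$. Put $\gamma=1/(k\sqrt D)$, and draw a fresh Gaussian matrix with $O(\gamma^{-2}\log(nN))$ columns. Let $F_j$ be the result of applying to it the Taylor polynomial of $e^{U_j/2}$ of degree $O(N+\log(n/\gamma))$. This degree suffices because $\|U_j\|\le N$. Set $\tilde X_j=F_jF_j^\top/\|F_j\|_F^2$.

Apply the Johnson–Lindenstrauss lemma to the normalized rows of the Taylor polynomial. With probability $1-O(1/n)$, for all $j,a,b$,
$$|(\tilde X_j-X_j)_{ab}|\le\gamma\Big(\sqrt{(X_j)_{aa}(X_j)_{bb}}+\frac1n\Big).$$
By (8), it follows that $\sum\nu\,|f_{\tilde X_j}-f_{X_j}|\le CBk\gamma=CB/\sqrt D$.

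We take $M_j$ from the gradient of $\hat J$ at $f_{\tilde X_j}$. By convexity,
$$\hat J(f_{\tilde X_j})-\hat J(f_X)\le\langle M_j,X_j-X\rangle+CB/\sqrt D .$$
By (9) and convexity again, $f=\frac1N\sum_jf_{\tilde X_j}\in\mathcal K$ has the required accuracy. Concatenating the rescaled rows of the $F_j$ gives embeddings of dimension $(kD)^{O(1)}$. The computation uses $(kD)^{O(1)}$ sparse matrix–vector products, each of cost $O(k^2m)$, for a total time of $n(kD)^{O(1)}$. ∎
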